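# Truncated Regression and Its Partial Derivatives under Bounded Errors in the Dependent Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local likelihood estimation of truncated regression treats the dependent variable as exactly observed, although in applications it is often an estimated efficiency score. We ask what can be recovered when each response is displaced by an unknown amount, of size at most a known constant $L$. The displacement may depend in any way on the regressors and on earlier observations, but not on the response's own disturbance. It need not be centred, small, or smooth in the regressors. Without truncation, the regression function is then not identified. With truncation, we show that the regression function, the scale function and their partial derivatives can be estimated at the error-free rates, for every $L$. The disturbance must come from a known scale family with a positive real-analytic density that meets a mild tail condition; infinite differentiability is not enough. For normal disturbances, the minimax risk is that of an error-free sample of size between $ne^{-c_2L^2}$ and $ne^{-c_1L^2}$. Finally, if the errors are nonpositive and vanish on average, however slowly, then under a moment condition a corrected local likelihood estimator has exactly the error-free limit distribution.

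**Key words:** Nonparametric Truncated Regression, Local Likelihood, Measurement Error, Efficiency Scores.

**JEL Classification:** C14, C24

## 1 Introduction

This paper concerns the truncated regression model $Y=f(X)+\varepsilon\ge c$, where $f$ and the scale $\tau$ of $\varepsilon$ are unknown smooth functions of $X$. Park, Simar and Zelenyuk (2006), henceforth PSZ, estimate these functions and their derivatives by local likelihood. Their theory is for exactly observed responses. In their application, as in the literature following Simar and Wilson (2007), the response is an efficiency score measured against an estimated frontier, so what is recorded is $Y+\eta$. The error $\eta$ has a nonzero mean, its law changes with the regressors in an unknown way, and with many inputs it is not small. Can $f$ and its marginal effects be recovered when all we know about the law of $\eta$ is that $|\eta|\le L$?

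In ordinary regression they cannot, because an error $\eta(X)$ turns $f$ into $f+\eta$. Truncation seems unlikely to help, since a random error of unknown law blurs the edge of the distribution. We show that it helps enough to restore the error-free rates of convergence.

Earlier work restricts the errors much more, or obtains much slower rates. Stapleton and Young (1984) treat censored normal regression with response errors of mean zero. Kneip, Simar and Wilson (2015) give limit theorems for estimated efficiency scores, at rates that deteriorate with the number of inputs and outputs. Drees, Neumeyer and Selk (2019) show that residuals from an estimated boundary can replace the true disturbances when the boundary is smooth enough. When an untruncated normal variable is added to a variable of unknown law, even its variance is estimable only at a logarithmic rate (Butucea and Matias, 2005). This remains so when the other variable is bounded (Kotekal, 2024).

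We use two existing ideas. Moment conditions that hold for every value of an incidental parameter are the basis of functional differencing (Bonhomme, 2012). Observations that cross a one-sided boundary estimate are used to remove bias exactly by Reiß and Selk (2017) and Reiß and Wahl (2019). Our main task is to show that, in truncated regression, finitely many such moment conditions determine the parameters in a Lipschitz manner, uniformly over all bounded error laws.

We obtain four results. First, for positive real-analytic disturbance densities with a mild tail condition, bounded errors of any size leave the rates for $f$, $\tau$ and their derivatives unchanged. Second, for the normal density the unavoidable cost in sample size is exponential in $L^2$. Third, identification can fail for infinitely differentiable densities. Fourth, under a moment condition, nonpositive errors that vanish on average can be corrected at no asymptotic cost, with no condition on their rate.

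Section 2 defines the estimators and Section 3 states their properties. Section 4 applies them to efficiency scores. Section 5 concludes, and Section 6 contains the regularity conditions and the proofs.

## 2 Local Polynomial Estimation

### 2.1 Bounded Error Case

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with density $g_X$. Put $U_i=Y_i-c$, $\mu=f-c$ and $\theta=(\mu,\tau)^T$. Let $g$ be a known density with distribution function $G$, and define

$$
\varphi_\theta(u)=\tilde\varphi_\theta(u)I(u\ge0),\qquad
\tilde\varphi_\theta(u)=\frac{g\{(u-\mu)/\tau\}}{\tau\{1-G(-\mu/\tau)\}} .
$$

We observe $(X_i,V_i)$, where

$$
V_i=U_i+\eta_i,\qquad |\eta_i|\le L. \tag{2.1}
$$

Throughout we assume that there are $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$ such that:

- all the $X_i$ are $\mathcal F_0$-measurable;
- $\eta_i$ is $\mathcal F_{i-1}$-measurable;
- $U_i$ is $\mathcal F_i$-measurable, with conditional density $\varphi_{\theta(X_i)}$ given $\mathcal F_{i-1}$.

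We call such errors *admissible*. For example, $\eta_i$ may be any function of the regressors, of the earlier responses and of independent noise, as long as it is bounded by $L$. The function $\theta(\cdot)$ takes values in the interior of a known compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$.

We look for estimating functions $\Psi$ whose mean is unaffected by the error:

$$
\int_0^\infty\Psi(u+t,\theta)\varphi_\theta(u)\,du=0\qquad\text{for all } t\in[-L,b]. \tag{2.2}
$$

They can be built as follows. Prescribe $\Psi(v,\theta)$ for $v\ge b$ so that (2.2) holds at $t=b$. Then extend it to the left by solving

$$
\varphi_\theta(0)\Psi(t,\theta)+\int_0^\infty\Psi(t+u,\theta)\varphi_\theta'(u)\,du=0,\qquad -L\le t<b. \tag{2.3}
$$

Here $\varphi'_\theta$ is the ordinary derivative on $(0,\infty)$ and is zero elsewhere. The left side of (2.3) is minus the $t$-derivative of the left side of (2.2). Truncation makes $\varphi_\theta(0)$ positive, so (2.3) is a Volterra equation of the second kind and has a unique solution.

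In this subsection $b=L$. Fix continuous functions $\chi_1,\chi_2,\dots$ with compact support in $(L,\infty)$, whose span is dense in $C_0(L,\infty)$. Hat functions will do. Let $\Psi=(\Psi_1,\dots,\Psi_J)^T$, where $\Psi_l$ is the extension by (2.3) of

$$
\Psi_l(v,\theta)=\chi_l(v)-\int_0^\infty\chi_l(u+L)\varphi_\theta(u)\,du,\qquad v\ge L. \tag{2.4}
$$

When $G$ is the standard normal distribution function $\Phi$, there is also a closed form. The entire function $\Phi$ has zeros $\zeta_1,\zeta_2,\dots$ in the first quadrant, ordered by modulus, with $\zeta_1\approx1.92+2.82\,\mathrm i$. For complex $s$,

$$
\int e^{su}\varphi_\theta(u)\,du=e^{\mu s+\tau^2s^2/2}\,\frac{\Phi(\mu/\tau+\tau s)}{\Phi(\mu/\tau)} . \tag{2.5}
$$

Hence (2.2) holds, for all real $t$, for the complex-valued functions

$$
\Psi_l(v,\theta)=e^{s_l(\theta)v},\qquad s_l(\theta)=\zeta_l/\tau-\mu/\tau^2,\qquad l=1,\dots,J. \tag{2.6}
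$$

Now fix a point $x$, a bandwidth $h$ and an order $p\ge0$, and put $w_i=(X_i-x)/h$. Let $z(w)$ be the vector of the $r=\binom{p+d}{d}$ monomials of degree at most $p$. For $a=(a_\mu^T,a_\tau^T)^T\in\mathbb R^{2r}$ define

$$
\theta_a(w)=\big(a_\mu^Tz(w),\,a_\tau^Tz(w)\big)^T,\qquad
\mathcal A=\{a:\theta_a([-1,1]^d)\subset\Theta\}.
$$

Split $[-1,1]^d$ into $k^d$ congruent cubes $B$, and let $n_B$ be the number of $w_i$ in $B$. Our estimator is a measurable minimizer

$$
\hat a\in\arg\min_{a\in\mathcal A}\max_B|S_B(a)|,\qquad
S_B(a)=n_B^{-1}\sum_{i:\,w_i\in B}\Psi\big(V_i,\theta_a(w_i)\big), \tag{2.7}
$$

with $S_B=0$ for an empty cube. For a multi-index $j$ with $|j|\le p$, we estimate the partial derivative $\nabla^j\theta(x)$ by $\hat\theta^{(j)}=h^{-|j|}\nabla^j\theta_{\hat a}(0)$. We write $a_*$ for the coefficient vector of the $p$th order Taylor polynomial of $w\mapsto\theta(x+hw)$ at zero.

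### 2.2 Vanishing Error Case

Suppose that $-L\le\eta_i\le0$, as happens when a frontier is estimated from inside. Take $b=0$, and let $\Psi^*$ be the extension by (2.3) of the likelihood score $\partial_\theta\log\varphi_\theta(v)$, $v\ge0$. For a kernel $K$, put

$$
Q_n(a)=\frac1{nh^d}\sum_{i=1}^nK(w_i)\,\Psi^*\big(V_i,\theta_a(w_i)\big)\otimes z(w_i).
$$

Observations with $V_i\ge0$ enter $Q_n$ as they enter the local likelihood equations of PSZ. The others supply the correction. We take one Newton step from (2.7):

$$
\tilde a=\hat a-\{\partial_aQ_n(\hat a)\}^{-1}Q_n(\hat a). \tag{2.8}
$$

## 3 Theoretical Properties

The conditions are listed in Section 6.1. The main one, (A1), asks that $g$ be positive and real-analytic, with $\int(1+|u|)|g'(u)|\,du<\infty$. It covers the normal, logistic, Student and Gumbel densities. The class $\mathcal H$ consists of functions $\theta(\cdot)$ with $p+1$ bounded derivatives near $x$. Write

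$$
\gamma_j=\frac{2(p+1-|j|)}{2p+2+d}.
$$

### 3.1 Bounded Error Case

**Theorem 3.1.** *Assume (A1)–(A3) and fix any $L<\infty$. There are integers $J,k$ and constants $h_0,C>0$, none depending on $n$, such that the estimator (2.7) built from (2.4), with $h=h_0n^{-1/(2p+2+d)}$, satisfies*

$$
E\big|\hat\theta^{(j)}-\nabla^j\theta(x)\big|^2\le Cn^{-\gamma_j},\qquad |j|\le p,
$$

*for all $n$, all $\theta(\cdot)\in\mathcal H$ and all admissible errors. If $\int g'^2/g<\infty$, no estimator has a better uniform rate, even when there are no errors.*

The source of identification is easy to describe. To the right of $L$, the density of $V$ is an analytic function. Its continuation to the whole line has total mass $1/\{1-G(-\mu/\tau)\}$, whatever the law of the error. The data therefore reveal how much probability was cut off. Analytic continuation is unstable, so it is not used in the estimator. It serves only to prove that the exactly unbiased functions (2.4) separate the parameters.

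The constant in Theorem 3.1 depends on $L$. To describe this dependence, let $\mathcal R_n(j,L)$ be the minimax mean squared error for estimating $\nabla^jf(x)$, the maximum being over $\mathcal H$ and over all admissible errors.

**Theorem 3.2.** *Let $G=\Phi$ and assume (A2)–(A3). There are positive constants $c_1,c_2,C$ such that, for all $n\ge1$, $L\ge0$ and $|j|\le p$,*

$$
C^{-1}\min\Big\{1,\frac{e^{c_1L^2}}{n}\Big\}^{\gamma_j}
\le\mathcal R_n(j,L)\le
C\min\Big\{1,\frac{e^{c_2L^2}}{n}\Big\}^{\gamma_j}.
$$

*When $e^{c_2L^2}<n$, the upper bound is attained by (2.7) built from (2.6), with $J$ of order $1+L^2$.*

Thus, in the normal model, the errors may even grow with the sample size. We have $\mathcal R_n(j,L_n)=n^{-\gamma_j+o(1)}$ if and only if $L_n=o(\sqrt{\log n})$. Uniformly consistent estimation is possible when $L_n$ is a small multiple of $\sqrt{\log n}$, and impossible when it is a large multiple.

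Analyticity cannot be replaced by infinite differentiability.

**Proposition 3.3.** *Let $g$ be positive, continuously differentiable and log-concave, with $g(u)\propto e^{-\lambda u}$ for $u\ge u_0$. Suppose that $L\ge\max_\Theta(\mu+\tau u_0)$. Then any two members of $\mathcal H$ with the same scale function generate the same law of the data, under suitable admissible errors.*

Such a density can be symmetric, infinitely differentiable, and proportional to the normal density on an arbitrarily long interval.

### 3.2 Vanishing Error Case

Let $\mathcal I$ be the Fisher information matrix of $\varphi_\theta$ at $\theta(x)$. Define $N=\int zz^TK$, $M=\int zz^TK^2$ and

$$
\mathcal B=\sum_{|j|=p+1}\frac{\nabla^j\theta(x)}{j!}\otimes N^{-1}\int w^jz(w)K(w)\,dw .
$$

**Theorem 3.4.** *Assume (A1)–(A3) and (B1)–(B3). Let the errors be admissible, with $-L\le\eta_i\le0$ for a fixed $L$, and*

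$$
\frac1{nh^d}\sum_{i=1}^nE\big\{|\eta_i|\,I(w_i\in[-1,1]^d)\big\}\to0. \tag{3.1}
$$

*Compute $\hat a$ with the $J$ and $k$ of Theorem 3.1 and the same bandwidth as $Q_n$. Then*

$$
\sqrt{nh^d}\,\big(\tilde a-a_*-h^{p+1}\mathcal B\big)\xrightarrow{d}
\mathcal N_{2r}\big[0,\ \mathcal I^{-1}\otimes N^{-1}MN^{-1}/g_X(x)\big].
$$

These are the bias and variance of Theorem 3.2 in PSZ, with equal polynomial orders for $f$ and $\tau$. Condition (3.1) involves no rate. The errors may be of order $1/\log\log n$, far larger than the error of the estimator itself. Two-sided errors with a known bound $L_n\to0$ are covered by subtracting $L_n$ from each $V_i$.

## 4 An Illustration: Estimated Efficiency Scores

Let firm $i$ have inputs $W_i\in\mathbb R^D$, environmental variables $X_i$ and log output

$$
R_i=F(W_i)-U_i .
$$

Here $F$ is the log frontier and $U_i$ is the logarithm of the Farrell output score. Suppose that the triples $(W_i,X_i,U_i)$ are i.i.d. and that $U_i$ has density $\varphi_{\theta(X_i)}$ given $(W_i,X_i)$. This is the two-stage model of Simar and Wilson (2007), with one output and with the truncated regression placed on the log score. Suppose also that $F_0\le F\le F_0+L$ for known $F_0$ and $L$.

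Score each firm against the free disposal hull of the firms before it:

$$
\hat F_i(w)=\max\big(\{F_0\}\cup\{R_l:\ l<i,\ W_l\le w\}\big),
$$

where vectors are compared coordinatewise.

**Corollary 4.1.** *Assume (A1)–(A3).*

*(i) For any measurable $F$ within the stated bounds, the risk bound of Theorem 3.1 holds with $V_i=F_0-R_i$.*

*(ii) Assume also (B1)–(B3). Let $F$ be continuous and nondecreasing, and let $(W,X)$ have a bounded density with bounded support. Then, for every $D$, the conclusion of Theorem 3.4 holds with $V_i=\hat F_i(W_i)-R_i$.*

Part (i) does not use the inputs at all. In this model the first stage is therefore not needed for the rate of the second. It improves the constant, and by part (ii) it recovers the constant of a known frontier, whatever the number of inputs. If $e^F$ is concave, part (ii) also holds for data envelopment analysis based on the earlier firms. That estimator, floored at $F_0$, lies between $\hat F_i$ and $F$.

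## 5 Concluding Remarks

With a known analytic disturbance family, truncation identifies the regression function under bounded response errors that would make it unidentified in ordinary regression. The function and its derivatives can then be estimated at the usual rates.

The result relies on knowledge of $g$. Proposition 3.3 shows that a change in the far tail can remove identification when $L$ is large, and Theorem 3.2 shows that large errors are expensive even for the normal law. For general $g$, the integers $J$ and $k$ come from a compactness argument and are not explicit.

We have not studied finite-sample performance. The sharp constant in the exponent of Theorem 3.2, and the efficiency bound for a fixed $L>0$, are left open.

## 6 Regularity Conditions and Proof of Theorems

### 6.1 Regularity Conditions

Let $\Theta_0$ be a compact rectangle with nonempty interior, contained in the interior of $\Theta$.

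**(A1)** $g$ is positive and real-analytic on $\mathbb R$, and $\int(1+|u|)|g'(u)|\,du<\infty$.

**(A2)** $g_X$ is bounded away from zero and infinity on $x+[-1,1]^d$.

**(A3)** $\theta(\cdot)\in\mathcal H$. This is the class of measurable maps $\mathbb R^d\to\Theta_0$ whose partial derivatives of orders $1,\dots,p+1$ are continuous on $x+[-1,1]^d$ and bounded there by a fixed positive constant.

The following are used only in the vanishing error case.

**(B1)** There is a nondecreasing $H\ge1$ with $\int_0^\infty H^4(u)\sup_{\theta\in\Theta}\varphi_\theta(u)\,du<\infty$, such that all partial derivatives of $\log\tilde\varphi_\theta(u)$ in $(u,\theta)$ of orders 1, 2 and 3 are bounded by $H(u)$ for $u\ge0$, $\theta\in\Theta$.

**(B2)** $g_X$ is continuous at $x$, and $K$ is a bounded probability density supported in $[-1,1]^d$.

**(B3)** $h\to0$, $nh^d\to\infty$ and $nh^{2p+2+d}=O(1)$.

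Condition (B1) holds with a polynomial $H$ for the normal and logistic laws, and with a constant $H$ for the Student laws. Below, $C$ denotes a constant that may change from line to line.

### 6.2 A General Risk Bound

For a vector $\Psi$ that is smooth in its second argument, put

$$
m(t,\theta',\theta)=\int\Psi(u+t,\theta')\varphi_\theta(u)\,du .
$$

Consider the following properties, for some $\Lambda\ge1$ and all $\theta,\theta'\in\Theta$, $|t|\le L$.

**(E1)** $m(t,\theta,\theta)=0$.

**(E2)** $\big|\int m(t,\theta',\theta)\,\nu(dt)\big|\ge|\theta'-\theta|$ for every probability measure $\nu$ on $[-L,L]$.

**(E3)** The first and second derivatives of $m$ in $(\theta',\theta)$ are bounded by $\Lambda$, and

$$
\int\sup_{\theta'\in\Theta}|\partial^\alpha_{\theta'}\Psi(u+t,\theta')|^2\varphi_\theta(u)\,du\le\Lambda^2,\qquad|\alpha|\le r+1.
$$

Multiplying $\Psi$ by a positive number does not change (2.7), so it is enough that a multiple of $\Psi$ has these properties. Under (E1),

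$$
m(t,\theta',\theta)=A(t,\theta',\theta)(\theta'-\theta),\qquad
A=\int_0^1\partial_{\theta'}m\big(t,\theta+s(\theta'-\theta),\theta\big)\,ds. \tag{6.1}
$$

**Lemma 6.1.** *Assume (A2)–(A3) and (E1)–(E3). There are positive constants $C_0,C,h_0$, not depending on $n$, $L$ or $\Psi$, such that for $k\ge C_0\Lambda$ and $h\le h_0$,*

$$
E|\hat a-a_*|^2\le C\Lambda^2\big\{h^{2p+2}+k^{2d}/(nh^d)\big\}.
$$

*Proof.* On $[-1,1]^d$ we have $|\theta_{a_*}(w)-\theta(x+hw)|\le Ch^{p+1}$. Hence $a_*\in\mathcal A$ if $h_0\le1$ is small enough.

Let $\Omega$ be the event that $n_B\ge En_B/2$ for all $B$. Since $En_B\ge nh^d/(Ck^d)$, Chebyshev's inequality gives $P(\Omega^c)\le Ck^{2d}/(nh^d)$. As $\mathcal A$ is bounded, it suffices to work on $\Omega$. Define

$$
\bar S_B(a)=n_B^{-1}\sum_{w_i\in B}m\big(\eta_i,\theta_a(w_i),\theta(X_i)\big),\qquad
\xi=\max_B\sup_{a\in\mathcal A}|S_B(a)-\bar S_B(a)| .
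$$

Given $\mathcal F_0$, each derivative $\partial_a^\alpha(S_B-\bar S_B)(a)$ with $|\alpha|\le r+1$ is an average of $n_B$ martingale differences. By (E3), its conditional second moment is at most $C\Lambda^2/n_B$. The set $\mathcal A\subset\mathbb R^{2r}$ is compact and convex with nonempty interior. The Sobolev embedding theorem therefore gives $\sup_{\mathcal A}|S|^2\le C\sum_{|\alpha|\le r+1}\int_{\mathcal A}|\partial^\alpha S|^2$ for smooth $S$. Summing over the cubes,

$$
E(\xi^2I_\Omega)\le C\Lambda^2k^{2d}/(nh^d). \tag{6.2}
$$

Fix $a\in\mathcal A$ and let $\Delta=\theta_a-\theta_{a_*}$. Let $|\Delta|$ attain its maximum $\|\Delta\|$ over $[-1,1]^d$ at $w_0$, and let $B$ be a cube whose closure contains $w_0$. All norms on polynomials of degree at most $p$ are equivalent. Hence, over the closure of $B$, $\Delta$ varies by at most $C\|\Delta\|/k$, while $\theta_a$ and $\theta_{a_*}$ vary by at most $C/k$.

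The matrix $A$ in (6.1) is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz in $(\theta',\theta)$. Therefore, for $w\in B$,

$$
\big|m(t,\theta_a(w),\theta_{a_*}(w))-m(t,\theta_a(w_0),\theta_{a_*}(w_0))\big|
\le C\Lambda\|\Delta\|/k\le\|\Delta\|/2,
$$

provided that $C_0$ is large. Apply (E2) to the pair $\theta_a(w_0),\theta_{a_*}(w_0)$, with $\nu$ the empirical distribution of $\{\eta_i:w_i\in B\}$. This gives

$$
|\bar S_B(a)|\ge\|\Delta\|/2-C\Lambda h^{p+1}.
$$

On the other hand, $\max_B|\bar S_B(a_*)|\le C\Lambda h^{p+1}$ by (6.1). Since $\hat a$ is a minimizer, $\|\theta_{\hat a}-\theta_{a_*}\|\le4\xi+C\Lambda h^{p+1}$ on $\Omega$. The lemma follows from (6.2). ∎

### 6.3 Proof of Theorem 3.1

We verify (E1)–(E3) for a multiple of (2.4). The upper bound then follows from Lemma 6.1. The lower bound is proved at the end of Section 6.4.

By (A1), the maps $\theta\mapsto\tilde\varphi_\theta$ and $\theta\mapsto\varphi_\theta$ are continuously differentiable into $L^1(\mathbb R)$. In this subsection a hat denotes the Fourier transform, $\hat q(\omega)=\int e^{\mathrm i\omega u}q(u)\,du$.

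*Step 1: (E1) and (E3).* Equation (2.3) has the form $(\mathrm{Id}+\mathcal K_\theta)\Psi=y_\theta$ in $C[-L,b]$, where

$$
\mathcal K_\theta\Psi(t)=\int_t^b\Psi(v)\frac{\varphi'_\theta(v-t)}{\varphi_\theta(0)}\,dv,\qquad
y_\theta(t)=-\int_b^\infty\Psi(v,\theta)\frac{\varphi'_\theta(v-t)}{\varphi_\theta(0)}\,dv .
$$

The solution is used on $[-L,b)$, so $\Psi$ may jump at $b$. The Volterra operator $\mathcal K_\theta$ has a bounded kernel and depends smoothly on $\theta$. Hence $\mathrm{Id}+\mathcal K_\theta$ is invertible, and the solution is as smooth in $\theta$, in the supremum norm, as $y_\theta$. For (2.4), $y_\theta$ is infinitely differentiable.

For $t<b$ we have the identity

$$
\varphi_\theta(v-t)-\varphi_\theta(v-b)=\varphi_\theta(0)I(t\le v<b)+\int_t^b\varphi_\theta'(v-s)\,ds .
$$

Integrating it against $\Psi(v,\theta)$ and using (2.3) proves (2.2), which is (E1).

Each $\theta$-derivative of $\Psi_l$ is bounded, and $\Psi_l$ is constant in $v$ outside a fixed bounded interval. This gives (E3) for some $\Lambda$. Moreover, the $l$th row $A_l$ of $A$ is continuous in $(t,\theta',\theta)$, because $\varphi_\theta(\cdot-t)$ is continuous in $L^1$.

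*Step 2: functions orthogonal to every $\Psi_l$.* Let $q\in L^1$ vanish on $(-\infty,-L)$, and suppose that $\int\Psi_l(v,\theta)q(v)\,dv=0$ for all $l\ge1$. We claim that

$$
q=\varphi_\theta*\kappa,\qquad\kappa=\kappa_0'+\Big(\int q\Big)\delta_L, \tag{6.3}
$$

where $\kappa_0\in L^1$ is supported in $[-L,L]$ and $\kappa_0'$ is its distributional derivative.

Let $\kappa_0$ solve the Volterra equation $\varphi_\theta(0)\kappa_0+\varphi_\theta'*\kappa_0=q$ on $[-L,L]$, and set it to zero elsewhere. On the whole line put

$$
q_0=\varphi_\theta(0)\kappa_0+\varphi'_\theta*\kappa_0=\varphi_\theta*\kappa_0' .
$$

Then $\int q_0=0$, and $\int\Psi_lq_0=0$ by (2.3) and Fubini's theorem. The function $q-q_0$ vanishes to the left of $L$. So (2.4) gives

$$
\int\chi_l(v)\Big\{q(v)-q_0(v)-\Big(\int q\Big)\varphi_\theta(v-L)\Big\}dv=0\qquad\text{for all }l .
$$

The span of the $\chi_l$ is dense, and (6.3) follows.

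*Step 3: the ratio $\varrho_\theta=\hat\varphi_\theta/\hat{\tilde\varphi}_\theta$ is not constant near zero.* Suppose that it is. Then the normalized restrictions of $\tilde\varphi_\theta$ to $(0,\infty)$ and to $(-\infty,0)$ have characteristic functions that agree near zero. One extends holomorphically to the upper half-plane and the other to the lower half-plane.

By Morera's theorem they form a single function $P$, holomorphic near zero. The right derivative of $y\mapsto P(\mathrm iy)$ at zero is minus the mean of the first law, so it is negative. The left derivative is minus the mean of the second law, so it is positive. This contradicts differentiability.

*Step 4: global separation.* Suppose that $\int m_l(t,\theta',\theta)\,\nu(dt)=0$ for all $l$, where $\nu$ is a probability measure on $[-L,L]$. By Step 2, applied at $\theta'$,

$$
\varphi_\theta*\nu=\varphi_{\theta'}*\kappa,\qquad\hat\kappa(0)=1 .
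$$

On $(L,\infty)$ the indicators play no role, so there

$$
\tilde\varphi_\theta*\nu=\tilde\varphi_{\theta'}*\kappa .
$$

Both sides are real-analytic, because $\nu$ and $\kappa$ have compact support. The identity thus holds on $\mathbb R$. Integrating it gives $G(-\mu/\tau)=G(-\mu'/\tau')$, and hence $\theta'=\rho\theta$ for some $\rho>0$.

Taking Fourier transforms and dividing the two identities gives $\varrho_\theta(\omega)=\varrho_{\rho\theta}(\omega)=\varrho_\theta(\rho\omega)$ near zero. If $\rho\ne1$, iteration and continuity at zero make $\varrho_\theta$ constant near zero, contrary to Step 3. So $\theta'=\theta$.

*Step 5: local separation.* Suppose that $\int A_l(t,\theta,\theta)e\,\nu(dt)=0$ for all $l$, where $e\ne0$. Let $\partial_e$ denote the derivative in $\theta$ in the direction $e$. Differentiating (E1) shows that $q=(\partial_e\varphi_\theta)*\nu$ is orthogonal to every $\Psi_l(\cdot,\theta)$. Step 2 and analytic continuation give

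$$
(\partial_e\varphi_\theta)*\nu=\varphi_\theta*\kappa,\qquad
(\partial_e\tilde\varphi_\theta)*\nu=\tilde\varphi_\theta*\kappa,\qquad\hat\kappa(0)=0 .
$$

Integrating the second identity gives $\partial_e(\mu/\tau)=0$. So $e$ is a multiple of $\theta$, and we may take $e=\theta$.

Near zero, both $\partial_e\hat\varphi_\theta/\hat\varphi_\theta$ and $\partial_e\hat{\tilde\varphi}_\theta/\hat{\tilde\varphi}_\theta$ equal $\hat\kappa/\hat\nu$. Hence $0=\partial_e\varrho_\theta(\omega)=\omega\varrho_\theta'(\omega)$ for small $\omega\neq0$. This again contradicts Step 3.

*Step 6: (E2).* Consider the set of $(\theta,\theta',e,\nu)$ with $\theta,\theta'\in\Theta$, $|e|=1$ and $\theta'-\theta=|\theta'-\theta|e$. It is compact when the probability measures on $[-L,L]$ carry the weak topology.

The functions $\Gamma_l=\int A_l(t,\theta',\theta)e\,\nu(dt)$ are continuous on this set. By Steps 4 and 5 they have no common zero. Hence $\sum_{l\le J}\Gamma_l^2$ is bounded away from zero for some finite $J$. By (6.1), a multiple of $(\Psi_1,\dots,\Psi_J)^T$ satisfies (E2). ∎

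### 6.4 Proof of Theorem 3.2

In this subsection constants do not depend on $L$, $J$ or $n$. We use two classical facts about the complementary error function (Fettis, Caslin and Cramer, 1973; Olver *et al.*, 2010, §§7.12–7.13), restated for $\Phi$:

$$
\zeta_l^2=(4l-\tfrac12)\pi\mathrm i-\log(8\pi^2l)+o(1)\qquad(l\to\infty), \tag{6.4}
$$

$$
1-\Phi(\zeta)=e^{-\zeta^2/2}T(\zeta),\qquad\sqrt{2\pi}\,\zeta\,T(\zeta)\to1\qquad(|\zeta|\to\infty,\ |\arg\zeta|\le\pi/2). \tag{6.5}
$$

By (6.4), $\operatorname{Re}\zeta_l=\sqrt{2\pi l}+o(1)$. Since the $\zeta_l^2$ are distinct, (6.4) also gives $|\zeta_l^2-\zeta_{l'}^2|\ge|l-l'|/C$. Hence

$$
|\zeta_l|\le C\sqrt J,\qquad|\zeta_l-\zeta_{l'}|\ge\frac{|l-l'|}{C\sqrt J},\qquad l,l'\le J. \tag{6.6}
$$

By (6.5) and Cauchy's estimate, $T'/T=O(1/|\zeta|)$ for large $|\zeta|$ in the sector $|\arg\zeta|\le\pi/3$.

**Upper bound.** Let $J$ be the smallest multiple of 4 above $C_1(1+L^2)$, where $C_1$ is a large constant. We prove that the functions (2.6) satisfy

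$$
\max_{l\le J}\Big|\int m_l(t,\theta',\theta)\,\nu(dt)\Big|\ge e^{-CJ}|\theta'-\theta|. \tag{6.7}
$$

Let $\theta'\neq\theta$, and put

$$
\rho=\tau/\tau',\qquad\beta=\tau(\mu/\tau^2-\mu'/\tau'^2),\qquad\delta=|\rho-1|+|\beta| .
$$

Then $\delta$ is bounded above and below by constant multiples of $|\theta'-\theta|$. Define the entire function

$$
P(\zeta)=\int\exp\{(\zeta/\tau'-\mu'/\tau'^2)t\}\,\nu(dt).
$$

By (2.5) and (6.6),

$$
\Big|\int m_l(t,\theta',\theta)\,\nu(dt)\Big|\ge e^{-CJ}\,|\Phi(\rho\zeta_l+\beta)|\,|P(\zeta_l)| . \tag{6.8}
$$

We find a block of indices on which the factor $\Phi(\rho\zeta_l+\beta)$ is never small. We then show that $P(\zeta_l)$ cannot be small on the whole block.

Let $J/4<l\le J$. The segment from $\zeta_l$ to $\rho\zeta_l+\beta$ has length at most $C\delta\sqrt J$. It lies in the sector $|\arg\zeta|\le\pi/3$, at distance at least $\sqrt J/C$ from zero. Therefore $\log|T|$ changes along it by $O(\delta)$. Since $1-\Phi(\zeta_l)=1$, (6.4) and (6.5) give

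$$
\begin{aligned}
D_l:=\log|1-\Phi(\rho\zeta_l+\beta)|
&=-\tfrac12\operatorname{Re}\{(\rho\zeta_l+\beta)^2-\zeta_l^2\}+O(\delta)\\
&=\tfrac12(\rho^2-1)\log J-\rho\beta\sqrt{2\pi l}+O(\delta).
\end{aligned}
$$

Suppose that each of the blocks $(J/4,J/2]$ and $(3J/4,J]$ contains an index with $|D_l|\le\delta$. Subtracting the two expansions gives $|\beta|\sqrt J\le C\delta$, and then $|\rho-1|\log J\le C\delta$. So $\delta\le C\delta/\log J$, which is false when $C_1$ is large. Hence one block $\mathcal L$ has $|D_l|>\delta$ throughout, and

$$
|\Phi(\rho\zeta_l+\beta)|\ge|e^{D_l}-1|\ge1-e^{-\delta}\ge\delta/C,\qquad l\in\mathcal L. \tag{6.9}
$$

Next, $P(\zeta_0)=1$ at the point $\zeta_0=\mu'/\tau'$, and $|P(\zeta)|\le e^{CL(1+|\zeta|)}$. Let $\sigma=C\sqrt J$ bound $|\zeta_0|,\dots,|\zeta_J|$. Interpolate $P$ at the $J/4$ points $\zeta_l$, $l\in\mathcal L$. Hermite's remainder formula on the circle $|\zeta|=5\sigma$ gives

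$$
\Big|1-\sum_{l\in\mathcal L}P(\zeta_l)\prod_{l'\in\mathcal L\setminus\{l\}}\frac{\zeta_0-\zeta_{l'}}{\zeta_l-\zeta_{l'}}\Big|
\le\tfrac54\,2^{-J/4}e^{CL\sqrt J}\le\tfrac12,
$$

again for large $C_1$. Put $J'=J/4-1$. By (6.6), each product is bounded in modulus, for some $0\le i\le J'$, by

$$
\frac{(CJ)^{J'}}{i!\,(J'-i)!}\le\frac{(2CJ)^{J'}}{J'!}\le e^{CJ}.
$$

Thus $|P(\zeta_l)|\ge e^{-CJ}$ for some $l\in\mathcal L$. With (6.8) and (6.9), this proves (6.7).

The $\theta'$-derivatives of (2.6) up to order $r+1$ are bounded by $e^{C\sqrt J(1+|v|)}$. The $\theta$-derivatives of $\varphi_\theta$ up to order two are bounded by $C(1+u^4)\varphi_\theta$. Since $L\le\sqrt J$ and $\varphi_\theta$ has a Gaussian tail, a multiple of $\Psi$ satisfies (E1)–(E3) with $\Lambda=e^{CJ}$.

Apply Lemma 6.1 with $k=\lceil C_0\Lambda\rceil$ and $h=h_0n^{-1/(2p+2+d)}$. This gives $\mathcal R_n(j,L)\le Ce^{CL^2}n^{-\gamma_j}$. A constant estimator gives $\mathcal R_n(j,L)\le C$.

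**Lower bound.** Let $\theta_0=(\mu_0,\tau_0)^T$ be the centre of $\Theta_0$. Take a smooth $\psi$ supported in $[-1,1]^d$ with $\nabla^j\psi(0)\ne0$. Define $\theta_1=(\mu_1,\tau_0)^T$ by

$$
\mu_1(x')=\mu_0+\epsilon h^{p+1}\psi\{(x'-x)/h\}.
$$

For small $\epsilon$ and all $h\le1$, both $\theta_0$ and $\theta_1$ belong to $\mathcal H$.

Under hypothesis $s\in\{0,1\}$, draw $U_i$ from $\varphi_{\theta_s(X_i)}$ and, independently, $U_i'$ from $\varphi_{\theta_{1-s}(X_i)}$. Put $\eta_i=\min(U_i',L)$. These errors are admissible. Given $X_i$, the two joint densities of $(U_i,U_i')$ satisfy

$$
q_1(u,u')=q_0(u',u),\qquad\log(q_1/q_0)=(\mu_1-\mu_0)(u-u')/\tau_0^2 .
$$

On the square $[0,L]^2$ the observation is $u+u'$. By symmetry, this square contributes the same measure to the law of $V_i$ under both hypotheses. The Hellinger distance is not increased by adding a common measure or by applying a measurable map. Hence the squared Hellinger distance between the two conditional laws of $V_i$ is at most

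$$
\int_{\max(u,u')>L}(\sqrt{q_0}-\sqrt{q_1})^2
\le\frac14\int_{\max(u,u')>L}(q_0+q_1)\log^2\frac{q_1}{q_0}
\le C(\mu_1-\mu_0)^2e^{-c_1L^2},
$$

with $c_1=1/(4\tau_0^2)$. For the whole sample, the squared distance is at most $C\epsilon^2nh^{2p+2+d}e^{-c_1L^2}$.

Take $h^{2p+2+d}=\min\{1,e^{c_1L^2}/n\}$ and $\epsilon$ small. The total variation distance between the hypotheses is then at most $1/2$, while the two values of $\nabla^jf(x)$ differ by a fixed multiple of $h^{p+1-|j|}$. Le Cam's two-point inequality (Tsybakov, 2009, Theorem 2.2) gives the lower bound. ∎

For the lower bound in Theorem 3.1, use the same two hypotheses with $\eta_i=0$ and $h^{2p+2+d}=1/n$. If $\int g'^2/g<\infty$, the Fisher information for $\mu$ is bounded on $\Theta$. The conditional squared Hellinger distance is then at most $C(\mu_1-\mu_0)^2$, and the same argument applies.

### 6.5 Proof of Proposition 3.3

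Define

$$
\nu_\theta(du)=(\tau/\lambda)\varphi_\theta(0)\,\delta_0(du)+\{\varphi_\theta(u)+(\tau/\lambda)\varphi'_\theta(u)\}\,du .
$$

Log-concavity gives $g'/g\ge-\lambda$, with equality beyond $u_0$. So $\nu_\theta$ is a probability measure on $[0,L]$. Taking Fourier transforms shows that $\varphi_\theta$ is the convolution of $\nu_\theta$ with the exponential law of mean $\tau/\lambda$.

Hence $\varphi_\theta*\nu_{\theta'}=\varphi_{\theta'}*\nu_\theta$ whenever $\tau=\tau'$. It remains to draw $\eta_i$ from $\nu_{\theta'(X_i)}$ under $\theta(\cdot)$, and from $\nu_{\theta(X_i)}$ under $\theta'(\cdot)$. ∎

### 6.6 Proof of Theorem 3.4

For the likelihood score, the function $y_\theta$ of Step 1 in Section 6.3 is

$$
y_\theta(t)=-\varphi_\theta(0)^{-1}\int_{-t}^\infty\partial_\theta\log\varphi_\theta(u+t)\,\varphi_\theta'(u)\,du,\qquad -L\le t\le0 .
$$

By (B1), the integrand and its first two $\theta$-derivatives are dominated by $CH^4(u)\sup_\theta\varphi_\theta(u)$. The argument of Step 1 therefore applies. It shows that $\Psi^*$ satisfies (2.2) on $[-L,0]$, and that $\Psi^*(u+t,\theta)$ and its first two $\theta$-derivatives are bounded by $CH(u)$ for $u\ge0$ and $-L\le t\le0$.

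The matrix $\mathcal I$ is nonsingular, since $\partial_e\varphi_\theta=0$ with $e\ne0$ would contradict Step 5.

Define

$$
\omega(t)=\sup_{\theta\in\Theta}\sum_{|\alpha|\le1}\int\big|\partial_\theta^\alpha\Psi^*(u+t,\theta)-\partial^\alpha_\theta\Psi^*(u,\theta)\big|^2\varphi_\theta(u)\,du .
$$

This function is bounded, and $\omega(t)\to0$ as $t\uparrow0$ by dominated convergence. So for every $\epsilon>0$ there is $C_\epsilon$ with $\omega(t)+\omega(t)^{1/2}\le\epsilon+C_\epsilon|t|$. By (3.1),

$$
(nh^d)^{-1}\sum_iE\big[K(w_i)\{\omega(\eta_i)+\omega(\eta_i)^{1/2}\}\big]\to0. \tag{6.10}
$$

Let $Q_n^0$ be $Q_n$ with $U_i$ in place of $V_i$. This is the local likelihood score of the error-free sample. Write $\delta_n=(nh^d)^{-1/2}$, $\theta_i=\theta(X_i)$ and $r_i=\theta_{a_*}(w_i)-\theta_i$. Uniformly over $w_i\in[-1,1]^d$,

$$
r_i=-h^{p+1}\sum_{|j|=p+1}\nabla^j\theta(x)\,w_i^j/j!+o(h^{p+1})=O(\delta_n).
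$$

Expand each summand of $Q_n(a_*)-Q_n^0(a_*)$ about $\theta_i$.

- The leading terms contain $\Psi^*(V_i,\theta_i)-\Psi^*(U_i,\theta_i)$. By (2.2) these are martingale differences, with conditional second moments at most $\omega(\eta_i)$. By (6.10) their contribution has second moment $o(\delta_n^2)$.
- The terms linear in $r_i$ contribute $o(\delta_n)$ in expected absolute value, again by (6.10).
- The remainder is $O_p(\delta_n^2)$.

Therefore

$$
Q_n(a_*)=Q_n^0(a_*)+o_p(\delta_n). \tag{6.11}
$$

Put $\mathcal D=g_X(x)\,\mathcal I\otimes N$. The pairs $(X_i,U_i)$ are i.i.d. Expand $Q_n^0(a_*)$ in the same way. Lyapunov's theorem applies to the leading terms, and the law of large numbers and the information identity apply to the linear terms. We obtain

$$
\delta_n^{-1}\{Q_n^0(a_*)-h^{p+1}\mathcal D\mathcal B\}\xrightarrow{d}\mathcal N_{2r}[0,\ g_X(x)\,\mathcal I\otimes M]. \tag{6.12}
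$$

By (6.10) and the law of large numbers,

$$
\partial_aQ_n(a_*)=\partial_aQ_n^0(a_*)+o_p(1)=-\mathcal D+o_p(1).
$$

The second derivatives of $Q_n$ are $O_p(1)$ uniformly on $\mathcal A$, and Lemma 6.1 gives $\hat a-a_*=O_p(\delta_n)$. A Taylor expansion of (2.8), together with (6.11), now yields

$$
\tilde a-a_*=\mathcal D^{-1}Q_n^0(a_*)+o_p(\delta_n).
$$

The theorem follows from (6.12). ∎

### 6.7 Proof of Corollary 4.1

Let $\mathcal F_i$ be generated by all the $(W_l,X_l)$ and by $U_1,\dots,U_i$. The errors are $\eta_i=F_0-F(W_i)$ in (i) and $\eta_i=\hat F_i(W_i)-F(W_i)$ in (ii). In both cases they are admissible and lie in $[-L,0]$. This proves (i), and for (ii) it remains to check (3.1).

Let $\mathcal W$ be the bounded set on which the density of $W$ is positive, and let $w$ be a Lebesgue density point of $\mathcal W$. For every $\epsilon>0$, the event $\{W\le w,\ |W-w|\le\epsilon,\ U\le\epsilon\}$ has positive probability. By continuity of $F$,

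$$
e_i(w):=E\{F(w)-\hat F_i(w)\}\to0\qquad(i\to\infty).
$$

Almost every point of $\mathcal W$ is a density point, so $\int_{\mathcal W}e_i\to0$ by dominated convergence. Finally, $\hat F_i$ is independent of $(W_i,X_i)$, whose density is bounded. The left side of (3.1) is therefore at most $Cn^{-1}\sum_{i\le n}\int_{\mathcal W}e_i$, which tends to zero. ∎
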